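# How much noise stops a dynamic attacker: Tight limits on certified robustness for non-convex online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bose, Lessard, Fazel and Dvijotham (2025) certify the long-run loss of an online learner when a fraction $\epsilon$ of its data is chosen adaptively. They tune injected Gaussian noise as a defense and propose extending their approach to deep learning. We determine how far this defense can go for smooth non-convex losses. For small-step SGD in a fixed dimension $d\ge3$, with isotropic noise at temperature $T\le1/2$, the worst-case excess loss has order exactly
$$\min\{1,\;T\log(1/T)+\epsilon\,T^{-(d-1)/2}\}.$$
The best possible certificate over all noise levels therefore has order $\epsilon^{2/(d+1)}\log^{(d-1)/(d+1)}(1/\epsilon)$. In contrast, $O(\epsilon)$ is achievable if the attacker is static or the loss is convex. The upper bound comes from a perturbation inequality for Langevin dynamics that involves no spectral gap. The lower bound comes from a loss shaped like a maze, through which the attacker walks the learner uphill.

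## 1 INTRODUCTION

A model that keeps training on user feedback can be poisoned by users who watch it and react. Bose et al. (2025) treat such an attacker as the controller of a Markov decision process. They bound the long-run loss by duality and choose the learner's hyperparameters, including the amount of injected noise, by optimizing the bound. Both of their case studies are convex. As future work they suggest deep learning and automated searches for better certificates.

No certificate can be smaller than the loss that an attacker really achieves. This leads to our question: once the loss is non-convex, what is the best guarantee that noise can provide against a *dynamic* attacker?

We answer it up to constant factors, for isotropic noise in the small-step limit. Our contributions are:

1. We prove a certificate that applies to any adversarial objective. Up to an exponentially small additive term, the attacker can multiply the long-run probability of an event by at most $2\exp(C\epsilon T^{-(d+1)/2})$ (Section 3).
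2. We construct losses and attacks that match the resulting bound on the excess loss, for every $\epsilon$ and every $T\le 1/2$ (Section 4).
3. We deduce the optimal noise level and the optimal guarantee. We also give a single loss on which every noise level suffers $\Omega(\epsilon^{2/(d+1)})$, so meta-learning the noise level cannot improve the exponent (Section 5).

| Loss | Attacker | Excess loss at temperature $T$ | After tuning $T$ |
|---|---|---|---|
| Convex | Dynamic | $O(T+\epsilon)$ | $O(\epsilon)$ |
| Non-convex | Static | $O(T\log\frac1T+\epsilon)$ | $O(\epsilon)$ |
| Non-convex | Dynamic | $\Theta(\min\{1,T\log\frac1T+\epsilon T^{-\frac{d-1}2}\})$ | $\Theta(\epsilon^{\frac2{d+1}}\log^{\frac{d-1}{d+1}}\frac1\epsilon)$ |

*Table 1: Worst-case long-run excess loss for fixed $d\ge3$. The first two rows are routine. The last is our main result.*

### 1.1 Related Work

**Data Poisoning and Certified Defenses.** Steinhardt et al. (2017) certify convex learners against static poisoning, and Sosnin et al. (2026) compute exact certificates for finite training runs by mixed-integer programming. Online attacks are studied by Wang and Chaudhuri (2018) and Zhang et al. (2020). Our threat model and average-loss criterion are those of Bose et al. (2025).

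**Langevin Dynamics with Gradient Errors.** The term $T\log(1/T)$ is the known bound on the suboptimality of the Gibbs law (Raginsky et al., 2017). That paper, and the recent analysis of inexact gradients by Naldi et al. (2026), control gradient errors through an inverse spectral gap or a log-Sobolev constant. On our class these constants can be $e^{\Omega(1/T)}$. Such bounds then require $T\gtrsim1/\log(1/\epsilon)$ and give no polynomial rate in $\epsilon$. To our knowledge, neither the rate proved here nor a matching lower bound has appeared before. Our certificate can be viewed as a continuum counterpart of O'Cinneide's (1993) entrywise perturbation bound for finite Markov chains.

**Biased Gradient Descent.** Whitney (1935) constructed a function that is not constant along an arc of critical points. Such functions are known to give pathological gradient dynamics (Hurley, 1995; Ríos-Zertuche, 2020). Tadić and Doucet (2017) bound the effect of gradient bias on losses with more than $d$ derivatives. These works have no persistent diffusion. Our maze takes its multiscale shape from Whitney. The new task is to make it withstand diffusion for infinite time, although its thinnest walls have height only $O(T)$ and are crossed constantly.

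**Tools.** We use the level-set method of Maz'ya and Talenti (see Talenti, 1976) and a regularization of Lasry–Lions (1986) type.

## 2 PROBLEM SETUP

Fix $d\ge3$ and $L>1$. The letters $c,C$ denote positive constants that depend only on $d$ and $L$ and may change between lines. The symbol $\asymp$ hides such constants.

**Online learning algorithm.** An *instance* consists of a loss $\ell(\theta,z)$, a benign distribution $\mathbb P^{\rm data}$, a set $\mathcal A$ of allowed poison points, and a start $\theta_0\in\mathbb R^d$ with $\|\theta_0\|\le1$. For every $z$, the gradient $\nabla\ell(\cdot,z)$ must be $L$-Lipschitz and have norm at most 1. The learner runs regularized noisy SGD,
$$\theta_{t+1}=\theta_t-\eta\big(\nabla\ell(\theta_t,z_t)+\theta_t\big)+\sqrt{2\eta T}\,\xi_t,\qquad \xi_t\sim\mathcal N(0,I),\tag{1}$$
with step size $\eta\in(0,1]$ and temperature $T>0$.

**Example.** The loss $\ell(\theta,z)=-\langle z,\theta\rangle$ gives the mean estimator of Bose et al., with their noise parameter equal to $S=(2T/\eta)I$.

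**Poisoned learning algorithm.** Before each step, a dynamic attacker picks $z_t^{\rm adv}\in\mathcal A$ using all past data and iterates. The learner receives this point with probability $\epsilon$, and otherwise receives a fresh benign sample. A *static* attacker draws its points independently from one fixed distribution.

### 2.1 Adversarial Objective

The attacker maximizes the excess benign objective
$$f(\theta)=\mathbb E_{z\sim\mathbb P^{\rm data}}\,\ell(\theta,z)+\tfrac12\|\theta\|^2-\text{const},\qquad \min f=0.$$
For $L\le1$ this function would be convex, so our results cover arbitrarily mild non-convexity. Define
$$\rho=\sup_{\text{attackers}}\ \limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb Ef(\theta_t),\qquad R(\epsilon,T)=\limsup_{\eta\to0}\ \sup_{\text{instances}}\rho .$$
Every valid certificate is at least $\rho$, however it is computed. Thus $R$ is the best guarantee available for the class.

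Little or no noise is needed unless the attacker is dynamic *and* the loss is non-convex.

**Proposition 1.**

1. *For the mean estimator of Bose et al., with any noise covariance $S$, the worst-case long-run squared error satisfies $\rho(S)\ge\rho(0)+\eta\operatorname{Tr}(S)/(2-\eta)$.*
2. *If only convex $f$ are allowed and $T\le1/2$, then $R\le dT+C\epsilon$.*
3. *If only static attackers are allowed and $T\le1/2$, then $R\le C(T\log(1/T)+\epsilon)$.*

The proof is in Appendix D. By part 1, the gains from noise that Bose et al. report for mean estimation cannot be gains in the worst-case long-run loss.

### 2.2 Technical Approach: Steady States

Call $f$ *admissible* if $\min f=0$, $\|\nabla f(\theta)-\theta\|\le1$, and $\nabla f$ is $(L+1)$-Lipschitz. Let $u$ be a Borel vector field with $\|u\|\le2\epsilon$. A *steady state* for $(f,u)$ is a probability measure $\nu$ satisfying
$$\int\big(T\Delta\psi+(u-\nabla f)\cdot\nabla\psi\big)\,d\nu=0\qquad\text{for all }\psi\in C_c^\infty,\tag{2}$$
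$$\nu(\|\theta\|>1+s)\le\Pr(\sqrt{2T}\,\|\xi_0\|>s)\qquad\text{for all }s\ge0.\tag{3}$$

**Lemma 1.** *Fix $\epsilon$ and $T$. Take any sequence of instances, attackers, steps $\eta_k\to0$ and horizons $n_k$ with $n_k\eta_k\to\infty$. Along a subsequence, the expected average excess loss converges to $\int f\,d\nu$, where $f$ is an admissible limit of the objectives and $\nu$ is a steady state for some $(f,u)$.*

*Suppose further that the instance is fixed and the attacker's bias*
$$u_t=\epsilon\big(\mathbb E_{z\sim\mathbb P^{\rm data}}\nabla\ell(\theta_t,z)-\nabla\ell(\theta_t,z_t^{\rm adv})\big)$$
*is a fixed continuous function of $\theta_t$. Then $u$ is that function.*

The proof, by compactness, is in Appendix A.

## 3 A CERTIFICATE WITHOUT A SPECTRAL GAP

Let $\mu\propto e^{-f/T}d\theta$ be the Gibbs probability measure, which is the steady state when there is no attack.

**Theorem 1.** *Let $\epsilon\in[0,1]$ and $0<T\le1/2$. For every admissible $f$, every steady state $\nu$ and every Borel set $E$,*
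$$\nu(E)\le2\exp\big(C\epsilon\,T^{-(d+1)/2}\big)\,\mu(E)+Ce^{-c/T}.\tag{4}$$
*Consequently,*
$$R(\epsilon,T)\le C\min\{1,\;T\log(1/T)+\epsilon T^{-(d-1)/2}\}.$$

*Proof sketch.* Let $\varphi=T\log(d\nu/d\mu)$. Stationarity implies that between any two level sets of $\varphi$, the $\mu$-average of $\|\nabla\varphi\|$ is at most $2\epsilon$. Cover the relevant region by $O(T^{-d/2})$ cubes of side $O(\sqrt T)$. As the level rises, the level set must be sweeping through some cube at speed $\Omega(1/\epsilon)$. An isoperimetric inequality shows that each cube can play this role only for a set of levels of length $O(\epsilon\sqrt T)$, however steep $f$ is there. Summing over the cubes bounds the range of $\varphi$. Appendix B gives the full proof.

## 4 A MATCHING ATTACK

**Theorem 2.** *There is a power of two $r_0=r_0(d,L)\le1/2$ with the following property. For every $r=2^{-m}\le r_0$ and $\epsilon\in(0,1]$, there is an instance such that*
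$$\liminf_{\eta\to0}\rho\ \ge\ \begin{cases}c\min\{1,\epsilon r^{1-d}\}&\text{for all }0<T\le r^2,\\ c\,r^2&\text{for all }T\ge r^2.\end{cases}$$
*This holds for every start $\theta_0$, including a global minimizer of $f$.*

*Proof sketch.* The loss has a valley that follows a Hilbert curve at resolution $r$, and so has length of order $r^{1-d}$. Its floor rises with slope of order $\min\{\epsilon,r^{d-1}\}$, which the attacker can overcome. Walls are made thicker where they separate parts of the valley that are far apart along the curve. Noise can carry the learner over thin walls, but this changes its position along the curve very little. We control all crossings at once by bounding the Fisher information of $\nu$ relative to the Gibbs law of a valley that slopes the other way. A Hardy inequality along the curve then shows that $\nu$ has little mass near the low end. Appendix C gives the full proof.

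**Remark.** The poison enters this loss only through a term $-\langle z,\theta\rangle$, as it does in mean estimation. The attack is a continuous function of the current iterate.

## 5 THE OPTIMAL DEFENSE

**Theorem 3.** *Let $0<\epsilon\le1/2$.*

1. *For $0<T\le1/2$,*
$$R(\epsilon,T)\asymp\min\{1,\;T\log(1/T)+\epsilon T^{-(d-1)/2}\}.$$
2. *The best guarantee over all noise levels is*
$$\inf_{T>0}R(\epsilon,T)\asymp\epsilon^{\frac2{d+1}}\big(\log\tfrac1\epsilon\big)^{\frac{d-1}{d+1}}.$$
*This order is attained at $T\asymp(\epsilon/\log(1/\epsilon))^{2/(d+1)}$.*
3. *There is one instance, depending on $\epsilon$, on which $\liminf_{\eta\to0}\rho\ge c\,\epsilon^{2/(d+1)}$ for every $T>0$.*

*Proof.* The upper bound in part 1 is Theorem 1. Lemma D.1 gives $R\ge cT\log(1/T)$, which is at least a constant for $r_0^2\le T\le1/2$. For $T\le r_0^2$, apply Theorem 2 with $r\in[\sqrt T,2\sqrt T)$ to obtain the other term.

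Part 2 follows by balancing the two terms. Temperatures above $1/2$ cost at least $cr_0^2$ by Theorem 2.

For part 3, apply Theorem 2 with the largest power of two $r\le\min\{r_0,\epsilon^{1/(d+1)}\}$. ∎

**Remark.** Suppose the excess loss must be at most a small $\gamma$. Against a static attacker, the learner can tolerate $\epsilon$ of order $\gamma$. Against a dynamic attacker, the largest tolerable rate has order $\gamma^{(d+1)/2}/\log^{(d-1)/2}(1/\gamma)$. By part 3, even tuning $T$ with full knowledge of the instance improves this by at most a logarithmic factor.

## 6 CONCLUSION AND FUTURE WORK

Injected noise is harmful for mean estimation. For smooth non-convex losses it gives a polynomial guarantee against dynamic poisoning, and we have found the exact order of that guarantee. The exponent $2/(d+1)$ shows that a useful high-dimensional certificate must exploit more than smoothness.

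Our results concern long-run averages in the limit $\eta\to0$, with constants that depend on $d$. They say nothing about the time needed to reach a steady state, and the hard losses are constructed for the purpose. We leave open the optimal rate for anisotropic noise, for fixed step sizes, and for losses with more derivatives.

## A Steady States

**Proof of Lemma 1.** Let $Y_0=0$ and $Y_{t+1}=(1-\eta)Y_t+\sqrt{2\eta T}\xi_t$. Each $Y_t$ is a centered isotropic Gaussian with coordinate variance at most $2T$. By (1) and induction, $\|\theta_t-Y_t\|\le1$. So every iterate satisfies (3).

For $\psi\in C_c^\infty$, Taylor's theorem gives
$$\mathbb E[\psi(\theta_{t+1})-\psi(\theta_t)]=\eta\,\mathbb E\big[T\Delta\psi(\theta_t)+(u_t-\nabla f(\theta_t))\cdot\nabla\psi(\theta_t)\big]+O(\eta^{3/2}),$$
uniformly over times, instances and attackers. Sum over $t<n_k$ and divide by $n_k\eta_k$. The left side telescopes and tends to zero.

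The time-averaged laws of $(\theta_t,u_t)$ are tight and have uniformly bounded moments. The objectives are precompact in $C^1_{\rm loc}$ by Arzelà–Ascoli, and their minimizers lie in the unit ball. Pass to a subsequence along which both converge. Let $\nu$ be the first marginal of the limiting law, and let $u(\theta)$ be the conditional mean of the second component. Then (2), (3) and convergence of the loss follow. If $u_t$ is a fixed continuous function of $\theta_t$, the limiting law is supported on its graph. ∎

We use the following regularity theorem (Bogachev et al., 2015, Chapters 1 and 3). Suppose a probability measure $\nu$ satisfies $\int(T\Delta\psi+b\cdot\nabla\psi)\,d\nu=0$ for all $\psi\in C_c^\infty$, where $b\in L^2(\nu)$ is locally bounded. Then $\nu$ has a continuous positive density $p\in W^{1,2}_{\rm loc}$, and
$$T^2\int\|\nabla p\|^2/p\le\int\|b\|^2\,d\nu.\tag{5}$$

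This applies to every steady state. By mollification and (3), equation (2) then extends to all $\psi\in C^{1,1}_{\rm loc}$ whose derivatives up to order two grow at most polynomially.

**Lemma A.1.** *Let $\nu$ be a steady state, and write $u-\nabla f=v-\nabla W$ with $W\in C^1$ and $v$ bounded. Put $\varphi=T\log p+W$. For every bounded, Lipschitz, piecewise $C^1$ function $G$,*
$$\int G'(\varphi)\big(\|\nabla\varphi\|^2-v\cdot\nabla\varphi\big)\,d\nu=0.\tag{6}$$
*Moreover $\int\|\nabla\varphi\|^2d\nu\le\int\|v\|^2d\nu$. In particular, $u=0$ forces $\nu=\mu$.*

*Proof.* Integrating (2) by parts gives $\int\nabla\psi\cdot(\nabla\varphi-v)\,d\nu=0$. This extends to compactly supported $\psi\in W^{1,2}$. By (5), $\nabla\varphi\in L^2(\nu)$, so we may take $\psi=G(\varphi)$ times a cutoff and let the cutoff tend to 1. This gives (6). For the inequality, let $G$ be truncation to $[-k,k]$, apply Cauchy–Schwarz, and let $k\to\infty$. ∎

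## B Proof of Theorem 1

Write $\operatorname{Per}_\mu(A;Q)$ for the perimeter of $A$ inside an open set $Q$, weighted by the density of $\mu$.

**Lemma B.1.** *Let $Q$ be an open cube of side $\sqrt{dT}$ with an edge parallel to the gradient of $f$ at its center. There is a continuous function $I_Q\ge0$ on $[0,1]$, positive on $(0,1)$, such that for all Borel $A$,*
$$\operatorname{Per}_\mu(A;Q)\ge\mu(Q)\,I_Q\Big(\frac{\mu(A\cap Q)}{\mu(Q)}\Big),\qquad\int_0^1\frac{dv}{I_Q(v)}\le C\sqrt T.$$

*Proof.* First consider the probability measure $\gamma\propto e^{-sx_1}dx$ on $(0,1)^d$, where $s\ge1$. Let $\gamma(A)=w\le1/2$. We claim that $\operatorname{Per}_\gamma(A)\ge cI(w)$, where
$$I(w)=\max\big\{e^{-s}w^{1-1/d},\ \min\{sw,\,w^{1-1/d}\}\big\}.$$

The density of $\gamma$ lies between $se^{-s}$ and $2s$. So $A$ and its complement both have volume at least $w/(2s)$. The relative isoperimetric inequality in the cube gives the first term.

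For the second term, let $a(x')$ be the conditional measure of $A$ on the line in direction $x_1$ through $x'\in(0,1)^{d-1}$. On such a line, the density at $x_1$ is at least $s$ times the measure of $[x_1,1]$. Applying this at the first boundary point of each slice gives
$$\operatorname{Per}_\gamma(A)\ge s\int\min\{a,1-a\}\,dx'.$$
If the integral is at least $w/10$, we are done.

Otherwise, note that $|a-1_{\{a>y\}}|\le2\min\{a,1-a\}$ for $y\in[1/3,2/3]$. Hence $\{a>y\}$ has volume between $0.8w$ and $1.2w$. Its relative perimeter in $(0,1)^{d-1}$ is therefore at least $cw^{1-1/(d-1)}\ge cw^{1-1/d}$. The function $a$ is an average of indicators of sections of $A$, so its total variation is at most $\operatorname{Per}_\gamma(A)$. The coarea formula now proves the claim.

Splitting the integral at $e^{-ds}$ gives a bound independent of $s$:
$$\int_0^{1/2}\frac{dw}{I(w)}\le\int_0^{e^{-ds}}e^sw^{1/d-1}dw+\int_{e^{-ds}}^1\Big(\frac1{sw}+w^{1/d-1}\Big)dw\le3d.$$

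On $Q$, the function $f/T$ is within $C$ of its linearization. After rescaling, the normalized restriction of $\mu$ to $Q$ thus has density within a constant factor of some such $\gamma$. Since $I$ is increasing and $I(cw)\ge cI(w)$ for $c\le1$, we may take $I_Q(v)=cT^{-1/2}I(\min\{v,1-v\})$. ∎

Admissibility gives $\frac12(\|\theta\|-1)_+^2\le f(\theta)\le C\|\theta-\theta^*\|^2$, where $\theta^*$ is a minimizer and $\|\theta^*\|\le1$. The normalizing constant of $\mu$ therefore lies in $[cT^{d/2},C]$. Let $B$ be the ball of radius 2 about the origin, and let $\varphi=T\log(d\nu/d\mu)$.

**Lemma B.2.** *Suppose that $t_-<t_+$ and that both $B\cap\{\varphi\le t_-\}$ and $B\cap\{\varphi>t_+\}$ have volume at least $e^{-1/T}$. Then $t_+-t_-\le C\epsilon T^{-(d-1)/2}$.*

*Proof.* **Level sets.** Apply (6) with $v=u$ and $G'(y)=e^{-y/T}1_{(s,t]}(y)$. On the slab $\Sigma=\{s<\varphi\le t\}$ this gives
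$$\int_\Sigma\|\nabla\varphi\|^2d\mu=\int_\Sigma u\cdot\nabla\varphi\,d\mu.$$
Two applications of Cauchy–Schwarz yield $\int_\Sigma\|\nabla\varphi\|\,d\mu\le2\epsilon\mu(\Sigma)$.

Put $F(t)=\mu(\varphi\le t)$ and $P(t)=\operatorname{Per}_\mu(\{\varphi\le t\};\mathbb R^d)$. By the coarea formula and Lebesgue differentiation,
$$P(t)\le2\epsilon F'(t)\quad\text{for a.e. }t.\tag{7}$$
For $t\in(t_-,t_+)$, the relative isoperimetric inequality in $B$ gives $P(t)\ge P_0:=e^{-C/T}$.

**Covering.** Choose a constant radius $R_1$ such that $\mu(\|\theta\|>R_1)\le P_0$ for all $T\le1/2$. Cover the ball of radius $R_1$ by cubes as in Lemma B.1, centered at points of $\frac12\sqrt T\,\mathbb Z^d$. Whatever its orientation, each cube contains the lattice cell around its center. We need at most $CT^{-d/2}$ cubes, and each point lies in at most $C$ of them.

Define the nondecreasing functions
$$v_Q(t)=\frac{\mu(Q\cap\{\varphi\le t\})}{\mu(Q)},\qquad F_{\rm out}(t)=\mu(\varphi\le t,\ \|\theta\|>R_1).$$
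Then $F'\le\sum_Q\mu(Q)v_Q'+F_{\rm out}'$ almost everywhere.

**Charging each level to a cube.** The levels at which $2\epsilon F'_{\rm out}\ge P_0/2$ form a set of measure at most $4\epsilon$. At almost every other $t\in(t_-,t_+)$, inequality (7) gives
$$0<P(t)\le4\epsilon\sum_Q\mu(Q)v_Q'(t).$$
Lemma B.1 and bounded overlap give $\sum_Q\mu(Q)I_Q(v_Q(t))\le CP(t)$. Hence some cube satisfies both $v_Q'(t)>0$ and $I_Q(v_Q(t))\le C\epsilon v_Q'(t)$.

Let $J_Q(t)=\int_0^{v_Q(t)}dv/I_Q(v)$. For that cube, $v_Q(t)\in(0,1)$ and $C\epsilon J_Q'(t)\ge1$. Each $J_Q$ is nondecreasing with total increase at most $C\sqrt T$. Integrating over $t$ and summing over the cubes gives
$$t_+-t_-\le4\epsilon+C\epsilon\,T^{-d/2}\sqrt T.\qquad∎$$

**Proof of Theorem 1.** By (3), $\int f\,d\nu\le C$. Both claims are therefore trivial unless $T$ is smaller than a constant, which we now assume.

By Markov's inequality, $\mu(\varphi\le T\log2)\ge1/2$. Also $\mu(B^c)\le1/4$, and $\mu$ has density at most $CT^{-d/2}$. So $B\cap\{\varphi\le T\log2\}$ has volume at least $cT^{d/2}\ge e^{-1/T}$.

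Let $H=C\epsilon T^{-(d-1)/2}$ be the bound from Lemma B.2. That lemma shows that $A=B\cap\{\varphi>T\log2+H\}$ has volume at most $e^{-1/T}$.

By (5), $\|\nabla p\|_{L^1}\le C/T$. The Sobolev and Hölder inequalities give
$$\nu(A)\le\|p\|_{L^{d/(d-1)}}\operatorname{vol}(A)^{1/d}\le Ce^{-c/T}.$$
By (3), $\nu(B^c)\le Ce^{-c/T}$ as well. On $B\setminus A$ we have $d\nu/d\mu\le2e^{H/T}$. This proves (4).

Now take $E=B\cap\{f>H+dT\log(1/T)\}$. Then $\mu(E)\le CT^{d/2}e^{-H/T}$, so $\nu(E)\le CT$. Finally, $f\le C$ on $B$, and $\int_{B^c}f\,d\nu\le CT$ by (3). Hence $\int f\,d\nu\le H+CT\log(1/T)$, and Lemma 1 gives the bound on $R$. ∎

## C Proof of Theorem 2

Let $\kappa>0$ be a small constant, to be fixed in Step 4. Until then, $c$ and $C$ do not depend on $\kappa$. The strength of the attack and the slope of the valley are
$$b=\tfrac14\min\{\epsilon,r^{d-1}\},\qquad\delta=\kappa b.$$
Since $d\ge3$, we have $\delta\le r^2$.

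### C.1 The curve

We use the discrete Hilbert curve (see Alber and Niedermeier, 2000). It lists $\{0,\dots,2^m-1\}^d$ so that consecutive points are lattice neighbors and, for every $j$, each dyadic subcube of side $2^j$ is listed consecutively. We call these subcubes *$j$-cubes*.

With $c_0=1/(12\sqrt d)$, define for $0\le j\le m$
$$w_j=c_0\big(2^{j/2}r+(2^jr)^{3/2}\big),\qquad H_j=\delta r\,2^{jd}.$$
Then $\sqrt2\,w_j\le w_{j+1}\le3w_j$. Since $H_j\le\kappa(2^jr)^d\le\kappa(2^jr)^3$, we also have
$$H_j\le C\kappa w_j^2,\qquad H_j/w_j\le C\delta\,2^{jd}.\tag{8}$$

Let $X(0)=0$ and $X(k)-X(k-1)=w_j$, where $2^j$ is the largest power of two dividing $k$. We call this interval a *gap of level $j$*. The gaps have total length $\sum_{j<m}2^{m-j-1}w_j\le3c_0$.

Apply $X$ to each coordinate of the lattice and join consecutive points by segments. The result is a simple polygonal curve $\Gamma$ in the ball of radius $1/4$, of length at least $cr^{1-d}$. Write $D(\theta)=\operatorname{dist}(\theta,\Gamma)$.

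An edge of $\Gamma$ is a *$j$-door* if it crosses a gap of level at least $j$, or equivalently if it joins two different $j$-cubes. Exactly every $2^{jd}$-th edge is a $j$-door. Two given $j$-cubes are joined by at most one door.

Number the $j$-cubes $0,1,\dots$ along $\Gamma$, and define $\tau_j:\Gamma\to[0,\infty)$ to equal $kH_j$ within the $k$-th cube. On the door from cube $k$ to cube $k+1$, let $\tau_j$ be constant on the outer thirds and rise across the middle third by a rescaled copy of one fixed smooth nondecreasing step. Then $\tau_m=0$ and $|\tau_j-\tau_{j+1}|\le H_{j+1}$.

An arc that meets $k$ edges has length at most $\sum_j(k2^{-jd}+1)w_j\le C(kr+1)$. Along it, $\tau_0$ rises by at least $(k-2)\delta r$. Hence
$$\tau_0\text{ rises by at least }\delta(cs-C)\text{ along any arc of length }s.\tag{9}$$

**Lemma C.1.** *Let $x,y\in\Gamma$ with $\|x-y\|<w_j/3$. If $x$ is in the middle third of a $j$-door $e$, then $y\in e$. If neither point is in the middle third of a $j$-door, then $\tau_j(x)=\tau_j(y)$.*

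*Proof.* In the first case, $y$ lies strictly inside the gap that $e$ crosses. So it lies on a parallel edge $e'$ across the same gap. No gap of level at least $j$ separates $x$ from $y$ in any other coordinate. Thus $e'$ joins the same two $j$-cubes as $e$, and $e'=e$.

In the second case, cut space along the mid-hyperplanes of all gaps of level at least $j$. Both points are at distance at least $w_j/6$ from every such hyperplane, so they lie in the same piece. That piece contains one $j$-cube, whose number determines both values. ∎

### C.2 The walls

Let $\alpha=d/(d+1)$. For a probability measure $\pi$ on $\Gamma$, let $\bar x_\pi$ be its mean and $\operatorname{Var}\pi=\mathbb E_\pi\|x-\bar x_\pi\|^2$. Define
$$g(\theta)=\min_\pi\Big\{\tfrac12\|\theta-\bar x_\pi\|^2+\tfrac\alpha2\operatorname{Var}\pi\Big\}.$$

**Lemma C.2.**

1. *$D^2/4\le g\le D^2/2$.*
2. *The optimal mean $\bar x(\theta)$ is unique and $(d+1)$-Lipschitz, and $\nabla g=\theta-\bar x(\theta)$. Also $\|\nabla g\|^2\le2g$, and $\nabla^2g\preceq I$ almost everywhere.*
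3. *At almost every point, either $\|\nabla g\|^2=2g$ or $\Delta g\le-1$.*

*Proof.* The objective is at least $\frac\alpha2\mathbb E_\pi\|\theta-x\|^2$, and a point mass attains $D^2/2$. This proves part 1.

The function $\frac12\|\theta\|^2-g(\theta)$ is the convex conjugate of
$$y\mapsto\tfrac{1-\alpha}2\|y\|^2+\tfrac\alpha2\min\{\mathbb E_\pi\|x\|^2:\bar x_\pi=y\},$$
which is closed and $(1-\alpha)$-strongly convex. The conjugate is therefore convex, with $(d+1)$-Lipschitz gradient $\bar x(\theta)$. Together with $g\ge\frac12\|\theta-\bar x(\theta)\|^2$, this proves part 2.

By Carathéodory's theorem, some optimal $\pi$ has finite support. If it is a point mass, then $\|\nabla g\|^2=2g$. Otherwise take two atoms $x\ne x'$, put $y=x-x'$, and move a small mass $s$, of either sign, from $x'$ to $x$. For some number $\beta_0$ this gives
$$g(\theta+(1-\alpha)sy)\le g(\theta)+\beta_0s-\tfrac12\alpha(1-\alpha)s^2\|y\|^2.$$
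If $g$ is twice differentiable at $\theta$, its second derivative in the direction $y/\|y\|$ is thus at most $-\alpha/(1-\alpha)=-d$. The other $d-1$ directions contribute at most 1 each. ∎

### C.3 The floor

On $U_j=\{D<w_j/10\}$, extend $\tau_j$ by taking its value at a nearest point of $\Gamma$. Set $\tau_m=0$ on all of $\mathbb R^d$.

**Lemma C.3.** *On $U_j$, the function $\tau_j$ is well defined and smooth, with*
$$\|\nabla\tau_j\|\le CH_j/w_j,\qquad\|\nabla^2\tau_j\|\le CH_j/w_j^2,\qquad\nabla\tau_j\cdot\nabla g=0.$$

*Proof.* Apply Lemma C.1 to the part of $\Gamma$ in the open ball of radius $w_j/6$ about $\theta\in U_j$. Either $\tau_j$ is constant on that part, or the part lies in a single $j$-door $e$. So near $\theta$, the extension is either constant or a smooth step in the coordinate along $e$. The derivative bounds follow because $e$ has length at least $w_j$.

Suppose $\nabla\tau_j(\theta)\ne0$. Then the nearest point $x$ is in the middle third of $e$, and $\theta-x$ is perpendicular to $e$. The point $y=x+(\theta-x)/\alpha$ satisfies $\|y-x\|<w_j/6$. By Lemma C.1, $x$ is also the point of $\Gamma$ nearest to $y$.

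The objective defining $g(\theta)$ can be written as
$$\tfrac\alpha2\,\mathbb E_{x'\sim\pi}\|y-x'\|^2+\Big(\tfrac12\|\theta-\bar x_\pi\|^2-\tfrac\alpha2\|y-\bar x_\pi\|^2\Big).$$
The point mass at $x$ minimizes the first term. It also minimizes the second, which is convex in $\bar x_\pi$ with gradient $(1-\alpha)(\bar x_\pi-x)$. Hence $\nabla g(\theta)=\theta-x$, which is perpendicular to $\nabla\tau_j(\theta)$. ∎

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to 1 on $(-\infty,1/1000]$ and to 0 on $[1/500,\infty)$. Define
$$h=\sum_{j=0}^{m-1}\chi(g/w_j^2)\,(\tau_j-\tau_{j+1}).$$
The $j$-th term has compact support in $U_j\subset U_{j+1}$, so $h\in C^{1,1}(\mathbb R^d)$.

**Lemma C.4.** *We have $h\ge0$, and $h=\tau_0$ on $\Gamma$. Almost everywhere,*
$$\|\nabla h\|+\|\nabla^2h\|\le C\kappa,\qquad|\nabla h\cdot\nabla g|\le C\kappa\|\nabla g\|^2,\qquad\|\nabla h\|\le C\delta(1+g/r^2)^d.$$

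*Proof.* Given $\theta$, let $J$ be the least $j<m$ with $g(\theta)<w_j^2/1000$, or $J=m$ if there is none. At $\theta$, the cutoffs with $j\ge J$ equal 1 and those with $j\le J-2$ equal 0. In both cases $\chi'=\chi''=0$. So the value and first two derivatives of $h$ at $\theta$ are those of
$$\tau_J+\chi(g/w_{J-1}^2)(\tau_{J-1}-\tau_J),$$
where the second term is absent if $J=0$. This is a convex combination of nonnegative numbers, and it equals $\tau_0$ on $\Gamma$.

On the support of the cutoff, $\|\nabla g\|\le w_J$. Lemmas C.2 and C.3 therefore give
$$\|\nabla h\|\le C\frac{H_J}{w_J},\qquad\|\nabla^2h\|\le C\frac{H_J}{w_J^2},\qquad|\nabla h\cdot\nabla g|\le C\frac{H_J}{w_J^2}\|\nabla g\|^2.$$
If $J\ge1$, then $g\ge w_{J-1}^2/1000\ge c2^Jr^2$. The claims now follow from (8). ∎

### C.4 The instance

Let $a=\min\{1,(L-1)/(d+1)\}$ and $V(\theta)=\frac12(\|\theta\|-\frac12)_+^2$. Set
$$f=a(g+h)+(1-a)V.$$
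This function is nonnegative and vanishes at the start of $\Gamma$. Take
$$\ell(\theta,z)=f(\theta)-\tfrac12\|\theta\|^2-\langle z,\theta\rangle,\qquad\mathbb P^{\rm data}=\text{point mass at }0,\qquad\mathcal A=\{\|z\|\le\tfrac14\}.\tag{10}$$
Writing $\Pi$ for projection onto the ball of radius $1/2$,
$$\nabla\ell=-a\bar x(\theta)-(1-a)\Pi\theta+a\nabla h-z.$$
For small $\kappa$, this has norm at most 1 and Lipschitz constant at most $a(d+1)+(1-a)+a\le L$. So (10) is a valid instance. The attacker's bias is $u_t=\epsilon z_t^{\rm adv}$.

### C.5 The attack for $T\le r^2$

Put $\Lambda=\max\{1,T/\delta\}$ and $\beta=\min\{1,T/\delta\}$, so that $\beta\delta=\min\{\delta,T\}=T/\Lambda$. The attacker imitates the potential
$$W=f-a(1+\beta)h=ag+(1-a)V-a\beta h,$$
whose valley slopes the opposite way.

Let $u(\theta)$ be the projection of $a(1+\beta)\nabla h(\theta)$ onto the ball of radius $b$. The attacker plays $z_t^{\rm adv}=u(\theta_t)/\epsilon\in\mathcal A$. By Lemma 1, it suffices to bound $\int f\,d\nu$ from below for every steady state $\nu$ of $(f,u)$.

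**Step 1: the learner stays near $\Gamma$.** The field $u$ is a multiple of $\nabla h$ with coefficient in $[0,2a]$. Also $\nabla V\cdot\nabla g\ge0$, because $\|\bar x\|\le1/4$. For small $\kappa$, Lemma C.4 thus gives
$$(u-\nabla f)\cdot\nabla g\le-\tfrac a2\|\nabla g\|^2.$$
Let $y=g/T$ and $1\le q\le3d$. Testing (2) with $y^{q+1}$ yields
$$0\le\int y^q\Big[\Delta g-\frac{a\|\nabla g\|^2}{2T}+\frac{q\|\nabla g\|^2}g\Big]d\nu.$$

The bracket is at most $d+2q$ almost everywhere. Let $y_0=\max\{4q,2(d+1)\}/a$. Where $y\ge y_0$, the bracket is at most $\Delta g-a\|\nabla g\|^2/(4T)$. This is at most $-1$ in both cases of Lemma C.2(3). Therefore $\int_{\{y\ge y_0\}}y^q\,d\nu\le(d+2q)y_0^q$, and
$$\int(g/T)^q\,d\nu\le C.\tag{11}$$

**Step 2: the imitation is accurate.** Write $u-\nabla f=v-\nabla W$, where $v=u-a(1+\beta)\nabla h$. Let
$$A=a(1+\beta)\|\nabla h\|\le C\delta(1+g/r^2)^d.$$
We have $\|v\|\le A$, and $v=0$ unless $A>b=\delta/\kappa$. For small $\kappa$, that condition forces $g>r^2$. Hence
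$$\|v\|^2\le\frac{A^3}b\,1_{\{g>r^2\}}\le C\kappa\delta^2(g/r^2)^{3d}.$$
Using (11), $T\le r^2$ and $\delta\le r^2$, we obtain
$$\int\|v\|^2d\nu\le C\kappa\delta^2(T/r^2)^{3d}\le C\kappa\min\{\delta,T\}^2.$$
Write the density of $\nu$ as $p=\zeta^2e^{-W/T}$ with $\zeta>0$. In the notation of Lemma A.1, $\zeta=e^{\varphi/(2T)}$. That lemma gives
$$\mathcal E:=\int\|\nabla\zeta\|^2e^{-W/T}\le\frac1{4T^2}\int\|v\|^2d\nu\le\frac{C\kappa}{\Lambda^2}.\tag{12}$$

**Step 3: a Hardy inequality along $\Gamma$.** By (11), there is a constant $K\ge2$ with $\nu(D\le(K-1)\sqrt T)\ge1/2$. Place points $x_0,\dots,x_M$ along the whole of $\Gamma$ at arclength spacing $\sqrt T$, beginning at its start. Let $B_i$ be the closed ball of radius $K\sqrt T$ about $x_i$. These balls have the following properties.

- Their union has $\nu$-measure at least $1/2$.
- Consecutive balls share a constant fraction of their volume.
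- Each point lies in at most $C$ balls, because $\Gamma$ is a simple curve on a grid whose spacings are at least $c_0\sqrt T$.

On $B_i$ we have $g,V\le CT$ and $\|\nabla h\|\le C\delta$. Thus $\beta|h-h(x_i)|\le C\beta\delta\sqrt T\le CT$, and
$$e^{-W/T}\asymp\omega_i:=e^{a\beta h(x_i)/T}\quad\text{on }B_i.$$
The weights $\omega_i$ are nondecreasing, and $\omega_{i+1}\asymp\omega_i$. By (9) and $\Lambda\ge1$,
$$\omega_i/\omega_l\le Ce^{-c(l-i)\sqrt T/\Lambda}\qquad(i\le l).\tag{13}$$

Let $\zeta_i$ be the Lebesgue average of $\zeta$ on $B_i$. Poincaré's inequality on each ball, together with the overlap properties, gives
$$\sum_i\omega_i\int_{B_i}(\zeta-\zeta_i)^2+\operatorname{vol}(B_0)\sum_{l<M}\omega_l(\zeta_{l+1}-\zeta_l)^2\le CT\mathcal E.\tag{14}$$
Moreover,
$$\sqrt{\omega_i}\,|\zeta_i-\zeta_M|\le\sum_{l=i}^{M-1}\sqrt{\omega_i/\omega_l}\,\sqrt{\omega_l}\,|\zeta_{l+1}-\zeta_l|.$$
By (13), the right side is bounded by a convolution whose kernel has $\ell^1$ norm at most $C\Lambda/\sqrt T$. Young's inequality, (14) and (12) then give
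$$\sum_i\int_{B_i}(\zeta-\zeta_M)^2e^{-W/T}\le C\Lambda^2\mathcal E\le C\kappa.\tag{15}$$

**Step 4: little mass stays near the start.** Let $Z_i=\int_{B_i}e^{-W/T}\asymp\omega_i\operatorname{vol}(B_0)$. Since $\sum_i\nu(B_i)\le C$, inequality (15) implies $\zeta_M^2\sum_iZ_i\le C$. The weights are nondecreasing, so for $\gamma\in(0,1)$,
$$\sum_{i\le\gamma M}\nu(B_i)\le C\kappa+2\zeta_M^2\sum_{i\le\gamma M}Z_i\le C(\kappa+\gamma+1/M).$$
Fix $\kappa$, $\gamma$ and $r_0$ small enough that this is at most $1/4$. The balls with $i>\gamma M$ then carry mass at least $1/4$.

On those balls, (9) gives $h\ge\delta(c\gamma r^{1-d}-C)$. After decreasing $r_0$, this is at least $c\delta r^{1-d}$. Since $f\ge ah$,
$$\int f\,d\nu\ge c\,\delta r^{1-d}\ge c\min\{1,\epsilon r^{1-d}\}.$$

### C.6 The case $T\ge r^2$

The attacker plays $z^{\rm adv}=0$, so the steady state is $\mu$. The mean of $f$ under $\mu$ is nondecreasing in $T$, because its derivative is $\operatorname{Var}_\mu(f)/T^2$. It therefore suffices to treat $T=r^2$.

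At this temperature, $f$ varies by at most $CT$ on each ball $B_i$. Each ball comes within distance $r$ of at most $C$ grid lines. So for $0<s\le1$,
$$\mu(B_i\cap\{D\le sr\})\le Cs^{d-1}\mu(B_i).$$
The balls cover $\{D\le sr\}$ with bounded overlap. Hence $\mu(D\le sr)\le1/2$ for a small constant $s$. Outside this set, $f\ge ag\ge as^2r^2/4$. Therefore $\int f\,d\mu\ge cr^2$. ∎

## D Remaining Proofs

**Lemma D.1.** *For $0<T\le1/2$, we have $R(\epsilon,T)\ge cT\log(1/T)$.*

*Proof.* Fix a small constant $c_1>0$ and a smooth $\Psi:\mathbb R^d\to[0,c_1]$ with $\Psi(0)=0$, with $\Psi=c_1$ outside the unit ball, and with $\|\nabla\Psi\|,\|\nabla^2\Psi\|\le1$. With $a$ and $V$ as in Appendix C.4, define $s$ and $f$ by
$$ac_1s^2=\tfrac T4\log(1/T),\qquad f(\theta)=V(\theta)+as^2\Psi(\theta/s).$$
For $T$ at most a small constant $T_1$, we have $s\le1/4$, and (10) is a valid instance. Let the attacker play 0.

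The annulus $1/4\le\|\theta\|\le1/2$ shows that $\int e^{-f/T}\ge cT^{1/4}$. Thus $\mu(\|\theta\|\le s)\le Cs^dT^{-1/4}\le1/2$ if $T_1$ is small enough. Outside that ball, $f\ge\frac T4\log(1/T)$, which proves the claim for $T\le T_1$. For larger $T$, use the instance built for $T_1$ and the monotonicity noted in Appendix C.6. ∎

**Proof of Proposition 1.**

1. The update is $\theta_{t+1}=(1-\eta)\theta_t+\eta z_t+\eta S^{1/2}\xi_t$. Write $\theta_t=\theta_t^0+Y_t$, where $\theta_t^0$ is the noiseless iterate on the same data. Run any attack against $\theta^0_t$. Then $Y_t$ is centered and independent of $\theta_t^0$, so it adds $\mathbb E\|Y_t\|^2\to\eta\operatorname{Tr}(S)/(2-\eta)$ to the squared error. The attacker does not need to see the data: drawing $z_t^{\rm adv}$ from its conditional law given $\theta_t$ reproduces the law of each iterate.

2. In Lemma 1, the limit $f$ is convex. Testing (2) with $\frac12\|\theta-\theta^*\|^2$ gives
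$$\int f\,d\nu\le\int\nabla f\cdot(\theta-\theta^*)\,d\nu=dT+\int u\cdot(\theta-\theta^*)\,d\nu\le dT+C\epsilon.$$

3. A static attack amounts to unpoisoned learning from a mixture distribution. Let $\tilde f$ be the excess objective of that mixture. Then $f-\tilde f$ is $2\epsilon$-Lipschitz, so $f(\theta)\le\tilde f(\theta)+2\epsilon\|\theta-\theta^*\|$, where $\theta^*$ minimizes $f$. Apply Theorem 1 to $\tilde f$ with poisoning rate zero, and bound the last term using (3). ∎
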